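\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}

\title{\LARGE \bf Starlike Couplings and the Stability of Dark States of Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the dark states of an open quantum system attract every density operator, if the system has one bounded coupling operator $L$ and a Hamiltonian proportional to $L^\dagger L$. The Lyapunov operator $L^\dagger L$ does not decide this, even if it has a spectral gap and decreases strictly. The obstruction is geometric. When $L=f(E)$ is a bounded analytic function of the phase operator and the dark space is finite dimensional, we give a necessary and sufficient condition on $f$. For a single dark state and zero Hamiltonian, $f$ must be a conformal map onto a starlike domain. A nonzero Hamiltonian replaces starlike by spirallike. For arbitrary $L$ with $[L,L^\dagger]\geq0$ and a finite dimensional dark space, stability forces the spectrum of $L$ to be spirallike. For matrix polynomials in a saturated annihilation operator, under nondegeneracy conditions and outside a borderline case, the determinant alone decides stability.
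\end{abstract}

\section{INTRODUCTION}
A quantum state can be prepared without measurement by coupling the system to a field through an operator $L$ that annihilates the state. Density operators supported on $\ker L$ are called dark, and the design succeeds if they attract all others. In finite dimensions, this is decided by invariant subspaces \cite{TV,SW}. In particular, for zero Hamiltonian it suffices that $L$ is indecomposable and has a kernel \cite[Thm 15]{BNT}.

In infinite dimensions, probability can also escape to infinity. Carbone and Girotti describe attraction abstractly by absorption operators \cite{CG}, while concrete systems are usually treated with Lyapunov operators \cite{FR}. The choice $V=L^\dagger L$ proves convergence for $L=a^k-\alpha^k$, where $a$ is the annihilation operator \cite{ASR}; see \cite{LR} for recent work on this model. Drift criteria are also known for open quantum walks on the half-line \cite{JL}. There, in contrast to our setting, the dynamics is confined to states that are diagonal in the position.

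Emzir, Petersen and Woolley \cite{EPW,EWP} developed a Lyapunov theory in the trace norm for uniformly continuous semigroups. The two examples in \cite{EPW} share a structure. The coupling is a function of a lowering operator, the Hamiltonian is $\omega L^\dagger L$ for a real $\omega$, and the Lyapunov operator is a multiple of $V$. For any such Hamiltonian, the generator satisfies
\begin{equation}
\cL(V)=-L^\dagger CL,\qquad C=LL^\dagger-L^\dagger L. \label{eq:LV}
\end{equation}
Thus $V$ is non-increasing whenever $C\geq0$, whatever the value of $\omega$. This raises a question: \emph{which couplings of this kind actually stabilize their dark states?}

We show that the answer comes from geometric function theory. Put $\mu=\frac12+i\omega$. The identity $\cL(L)=-\mu CL$ suggests that spectral values of $L$ travel to the origin along the spirals $e^{-\mu t}w$, and that they need an unobstructed path. We prove three results of this form.
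\begin{enumerate}
\item Let $L=f(E)$, where $E$ is the phase operator, $f$ is bounded and analytic in the unit disc, and $\ker L$ is finite dimensional. Theorem \ref{thm:main} lists all stabilizing $f$, with no assumption of boundary regularity.
\item Let $L$ be any bounded operator with $C\geq0$ and finite dimensional kernel. By Theorem \ref{thm:spec}, stability implies that its spectrum is invariant under $w\mapsto e^{-\mu t}w$.
\item Let $L=f(A)$, where $f$ is a matrix polynomial and $A$ is a saturated annihilation operator. Theorem \ref{thm:det} gives a necessary condition on $\det f$. Its strict form is sufficient under two nondegeneracy conditions, which are automatic for scalar $f$.
\end{enumerate}
To our knowledge, this link between relaxation and starlikeness is new. All the necessary conditions follow from one trace inequality, Proposition \ref{prp:flux}. It tests the generator on densities of infinite mass, in the spirit of Rantzer's dual Lyapunov theorem \cite{Ra}.

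\subsection{Notation}
Hilbert spaces are separable, and $1$ is the identity. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. We write $\D$ and $\T$ for the unit disc and circle, $H^\infty$ for the bounded analytic functions on $\D$, and $\hat u(n)$ for Fourier coefficients on $\T$. The symbols $\partial,\bar\partial$ denote Wirtinger derivatives, and $d^2z$ is area measure.

\section{Preliminaries}
This section fixes the model and states the classical results that we use.

\subsection{Open Quantum System Dynamics}
Throughout, $L$ is bounded, $V=L^\dagger L$, and the Hamiltonian is $\omega V$. Since $\mu+\bar\mu=1$, the Heisenberg and Schr\"odinger generators are
\begin{align}
\cL(X)&=\bar\mu L^\dagger[X,L]+\mu[L^\dagger,X]L, \label{eq:gen}\\
\cL_*(X)&=LXL^\dagger-\mu VX-\bar\mu XV. \nonumber
\end{align}
Both act boundedly on bounded, compact and trace-class operators. For self-adjoint $X$,
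\begin{equation}
\cL_*(X)=\bar\mu[L,XL^\dagger]+\mu[L,XL^\dagger]^\dagger. \label{eq:comm}
\end{equation}
Let $\cT_t=e^{t\cL}$ and $\rho_t=e^{t\cL_*}(\rho)$. Let $P$ be the projection onto $\ker L$, let $Q=1-P$, and let $\sD$ be the set of density operators with $\rho=P\rho P$. Every element of $\sD$ is invariant.

\begin{definition}
The set $\sD$ is \emph{asymptotically stable} if it is nonempty, it is Lyapunov stable, and $\dist(\rho_t,\sD)\to0$ in trace norm for every density operator $\rho$.
\end{definition}

\subsection{Functions of the Phase Operator}
On $\ell^2$, with basis $|0\rangle,|1\rangle,\dots$, let $N|n\rangle=n|n\rangle$. The phase operator $E=(N+1)^{-1/2}a$ of \cite{SG} maps $|n\rangle$ to $|n-1\rangle$ and annihilates $|0\rangle$. For $u\in L^\infty(\T)$, define the Toeplitz operator $T(u)$ by $\langle m|T(u)|n\rangle=\hat u(n-m)$. Then $T(u)^\dagger=T(\bar u)$, and $T(u)\geq0$ if $u\geq0$. For $f\in H^\infty$ we have $f(E)=T(f)$. Matrix multiplication gives
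\begin{equation}
\langle m|T(uv)-T(u)T(v)|n\rangle=\sum_{k\geq1}\hat u(-m-k)\hat v(n+k). \label{eq:hankel}
\end{equation}
Hence $T(u)T(v)=T(uv)$ if $u\in H^\infty$ or $\bar v\in H^\infty$, and the difference is compact if $u$ and $v$ are continuous. For $L=f(E)$, we also obtain
\begin{equation}
\langle x|C|x\rangle=\sum_{k\geq1}\Big|\sum_{n\geq0}\hat f(n+k)x_n\Big|^2. \label{eq:C}
\end{equation}
Thus $C\geq0$ and $\tr C=\frac1\pi\int_\D|f'|^2d^2z\in[0,\infty]$.

The antiunitary map $x\mapsto\sum\bar x_nz^n$ onto the Hardy space $H^2$ turns $f(E)^\dagger$ into multiplication by $f$. So $f(E)^\dagger$ has no eigenvalue if $f$ is not constant, and the spectrum of $f(E)$ is the closure of $f(\D)$. By Beurling's theorem \cite{DuH}, $\ker f(E)$ has finite dimension $d$ exactly when
\begin{equation}
f=BF,\qquad B(z)=\prod_{j=1}^d\frac{z-a_j}{1-\bar a_jz}, \label{eq:BF}
\end{equation}
with $a_j\in\D$ and $F$ outer. The latter means that $F$ has no zeros, $\ell=\log|F|^2\in L^1(\T)$, and $\log F(z)=\mathrm{const}+\sum_{n\geq1}\hat\ell(n)z^n$.

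\begin{lemma}\label{lem:trace}
Let $u\in H^\infty$, and let $v\in C^1(\D)$ be bounded with radial limits a.e. If $u',\bar\partial v\in L^2(\D)$, then $[T(u),T(v)]$ is trace class, with trace
\[
\sum_{n\geq1}n\,\hat u(n)\hat v(-n)=\frac1\pi\int_\D u'\,\bar\partial v\,d^2z .
\]
\end{lemma}
\begin{proof}
Green's formula on $|z|<r$, with $r\uparrow1$, gives $\frac1\pi\int_\D z^{n-1}\bar\partial v\,d^2z=\hat v(-n)$ for $n\geq1$. The functions $\sqrt{n/\pi}\,z^{n-1}$ are orthonormal in $L^2(\D)$. This proves the displayed equality, and shows that $\sum n|\hat u(n)|^2$ and $\sum n|\hat v(-n)|^2$ are finite. By \eqref{eq:hankel}, the commutator $T(vu)-T(v)T(u)$ is then a product of two Hilbert--Schmidt Hankel matrices. Summing its diagonal gives the trace.
\end{proof}

\subsection{Spirallike Sets and Principal Functions}
\begin{definition}
A set $\Omega\subset\mathbb C$ is \emph{spirallike} if $0\in\Omega$ and $e^{-\mu t}\Omega\subseteq\Omega$ for all $t\geq0$. For $\omega=0$, this means starlike about $0$.
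\end{definition}
Let $h$ be analytic in $\D$, with $h(0)=0\neq h'(0)$. By the theorem of \v{S}pa\v{c}ek \cite[Ch.~2]{Du}, $h$ is univalent with spirallike image if and only if $\re(\bar\mu zh'/h)>0$ in $\D$.

Next, let $L$ be any bounded operator for which $C$ is trace class. The \emph{symbol} of a noncommutative polynomial in $L,L^\dagger$ is obtained by substituting $w,\bar w$. A polynomial with zero symbol is trace class. There is a real, compactly supported $g\in L^1(\mathbb C)$, called the principal function, with the following properties \cite{HH,CP,MP}.
\begin{itemize}
\item[(P1)] If $X$ and $Y$ are polynomials with symbols $u$ and $v$, then $\tr[X,Y]=\frac1\pi\int(\partial u\,\bar\partial v-\bar\partial u\,\partial v)\,g\,d^2w$.
\item[(P2)] Outside the essential spectrum, $g(w)$ equals the Fredholm index of $L-w$.
\item[(P3)] If $C\geq0$ and $L$ has no normal direct summand, then $g\geq0$, and the spectrum of $L$ is the closed support of $g\,d^2w$ \cite{Pi,MP}.
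\end{itemize}

\section{Dark States and Their Convergence}
Since $\cL(P)=L^\dagger PL\geq0$, the operators $\cT_t(P)$ increase to a limit $\Pi\leq1$, and $\cT_t(\Pi)=\Pi$. This is the absorption operator of \cite{CG}. We begin with three standard tools, adapted to our setting.

\begin{lemma}\label{lem:abs}
The set $\sD$ is asymptotically stable if and only if $\Pi=1$. This holds as soon as $\Pi\geq\delta1$ for some $\delta>0$.
\end{lemma}
\begin{proof}
If $P=0$, then $\Pi=0$, so assume $P\neq0$. We have
\[
\tr(Q\rho)\leq\dist(\rho,\sD)\leq2\sqrt{\tr(Q\rho)}.
\]
The upper bound follows for pure states by projecting the state vector onto $\ker L$, and in general by convexity. Since $\tr(Q\rho_t)$ decreases to $\tr((1-\Pi)\rho)$, the first claim follows. If $\Pi\geq\delta1$, then $0\leq1-\Pi\leq Q$ implies $1-\Pi\leq(1-\delta)Q$. Applying $\cT_t$ and letting $t\to\infty$ gives $1-\Pi\leq(1-\delta)(1-\Pi)$. Hence $\Pi=1$.
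\end{proof}

If $\Pi\neq1$ and $P\neq0$, a small admixture of an escaping state to a dark state also fails to converge. So local and global asymptotic stability coincide, as observed in \cite{EWP}. The next lemma is an infinite dimensional form of part of \cite[Thm 15]{BNT}.

\begin{lemma}\label{lem:inv}
If $\sigma$ is self-adjoint and trace class, and $\cL_*(\sigma)=0$, then $V\sigma$ is self-adjoint and commutes with $L$. If moreover $L^\dagger$ has no nonzero eigenvalue, then $\sigma=P\sigma P$. In that case, for every compact $K\geq0$ and every density operator $\rho$,
\begin{equation}
\limsup_{t\to\infty}\frac1t\int_0^t\tr(K\rho_s)\,ds\leq\|K\|\tr(\Pi\rho). \label{eq:avg}
\end{equation}
\end{lemma}
\begin{proof}
Take squared Hilbert--Schmidt norms in $L\sigma L^\dagger=\mu V\sigma+\bar\mu\sigma V$. Using $\mu^2+\bar\mu^2=1-2|\mu|^2$, we obtain
\[
\tr(V\sigma V\sigma)=\tr(V\sigma V\sigma)+|\mu|^2\|[V,\sigma]\|_2^2 .
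\]
Hence $\tau=V\sigma=\sigma V=L\sigma L^\dagger$, and $\tau L=L\sigma V=L\tau$. If $\tau\neq0$, it has a finite dimensional eigenspace inside the range of $V$. This space reduces $L$, and $L$ is invertible on it, so $L^\dagger$ has a nonzero eigenvalue. If $\tau=0$, then $\sigma=P\sigma P$.

For \eqref{eq:avg}, let $\bar\rho_t=\frac1t\int_0^t\rho_sds$. Choose $t_k\to\infty$ realizing the upper limit, such that $\bar\rho_{t_k}$ converges against all compact operators to a trace-class $\sigma\geq0$. Since $\|\cL_*(\bar\rho_t)\|_1\leq2/t$ and $\cL$ preserves compactness, $\cL_*(\sigma)=0$. Therefore
\[
\tr(K\sigma)\leq\|K\|\tr(P\sigma)\leq\|K\|\lim_k\tr(P\bar\rho_{t_k}),
\]
and the last limit is $\tr(\Pi\rho)$.
\end{proof}

On $\ell^2\otimes\mathbb C^M$, call $\rho$ \emph{finite} if it is supported on finitely many eigenspaces of $N$.

\begin{lemma}\label{lem:dynkin}
Let $[N,L]$ be bounded, and let $W=N+Y$ with $Y$ bounded and self-adjoint. Define the bounded operator $\cL(W)$ by \eqref{eq:gen}. Then, for finite $\rho$,
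\[
\tr(W\rho_t)=\tr(W\rho)+\int_0^t\tr(\cL(W)\rho_s)\,ds .
\]
\end{lemma}
\begin{proof}
With $G=1+N$, both $GLG^{-1}$ and $GL^\dagger G^{-1}$ are bounded. So $\cL_*$ is bounded on the Banach space of operators $G^{-1}\sigma G^{-1}$, normed by $\|\sigma\|_1$. This space contains $\rho$, and $\tr(W\,\cdot)$ is continuous on it. The identity $\tr(W\cL_*(\cdot))=\tr(\cL(W)\,\cdot)$ holds on its rank-one elements, hence on all of it.
\end{proof}

The following proposition is our source of necessary conditions. One may think of $X$ as a density of infinite mass, and of $\tr\cL_*(X)$ as its net flux from infinity.

\begin{proposition}\label{prp:flux}
Suppose $\sD$ is asymptotically stable, and let $d=\dim\ker L\leq\infty$. If $X\geq0$ is bounded and $\cL_*(X)$ is trace class, then $\tr\cL_*(X)\geq0$. If also $d<\infty$, then
\begin{equation}
\tr\cL_*(X)\leq d\,\|LXL^\dagger\|. \label{eq:flux}
\end{equation}
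Furthermore, if $C\geq0$ and $d<\infty$, then $\tr C\leq d\|L\|^2$.
\end{proposition}
\begin{proof}
Let $\mathcal M(Y)=L^\dagger YL-\bar\mu LL^\dagger Y-\mu YLL^\dagger$. This is the Schr\"odinger generator with coupling $L^\dagger$ and Hamiltonian $-\omega LL^\dagger$. So $e^{t\mathcal M}$ preserves positivity and trace. Direct multiplication gives
\[
\cL(L^\dagger YL)=L^\dagger\mathcal M(Y)L .
\]
Let $P'\leq P$ be a projection of finite rank. Then $\cL(P')=L^\dagger P'L$, and $\cT_t(P')$ is trace class. Hence, for every bounded $X\geq0$,
\begin{align*}
\tr\big(\cT_t(P')\cL_*(X)\big)&=\tr\big(\cT_t(L^\dagger P'L)X\big)\\
&=\tr\big(e^{t\mathcal M}(P')\,LXL^\dagger\big).
\end{align*}
The right side lies between $0$ and $\|LXL^\dagger\|\tr P'$. Let $P'\uparrow P$, and then $t\to\infty$. Since $\cT_t(P)\uparrow1$, the first two claims follow. For the last, take $X=1$, so that $\cL_*(X)=C$, and use monotone convergence.
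\end{proof}

\begin{remark}
The bound on $\tr C$ has the form of the Berger--Shaw inequality \cite{BS}, with the number of dark states in place of the number of cyclic vectors.
\end{remark}

\section{Geometric Stability Criteria for Dark States}
We now state the main result.

\begin{theorem}\label{thm:main}
Let $L=f(E)$ with $f\in H^\infty$ and $1\leq d=\dim\ker L<\infty$. Factor $f$ as in \eqref{eq:BF}. The following are equivalent.
\begin{enumerate}
\item The set $\sD$ is asymptotically stable.
\item The function
\[
q(z)=\sum_{j=1}^d\frac{1+\bar a_jz}{1-\bar a_jz}+2\bar\mu\,\frac{zF'(z)}{F(z)}
\]
has positive real part in $\D$.
\item There is a conformal map $h$ of $\D$ onto a bounded spirallike domain, with $h(0)=0$, such that
\begin{equation}
f(z)=h(z)^d\prod_{j=1}^d\Big(1-\frac{a_j}{z}\Big)(1-\bar a_jz)^{\mu/\bar\mu}. \label{eq:rep}
\end{equation}
\end{enumerate}
If $d=1$, these hold if and only if $f$ is univalent and $f(\D)$ is spirallike.
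\end{theorem}
\begin{proof}
\emph{2) $\Leftrightarrow$ 3).} Since $1+\mu/\bar\mu=1/\bar\mu$, equation \eqref{eq:rep} is equivalent to
\begin{equation}
F(z)=\big(h(z)/z\big)^d\prod_j(1-\bar a_jz)^{1/\bar\mu}. \label{eq:Fh}
\end{equation}
As $F$ has no zeros, \eqref{eq:Fh} defines $h\in H^\infty$, up to a root of unity, with $h(0)=0\neq h'(0)$. Logarithmic differentiation gives
\begin{equation}
\re q=2d\,\re(\bar\mu zh'/h). \label{eq:qh}
\end{equation}
\v{S}pa\v{c}ek's theorem now gives the equivalence.

\emph{3) $\Rightarrow$ 1).} Suppose first that $F$ is analytic and nonzero near $\overline\D$. On $\T$, put
\[
\beta=\frac{zB'}{B}=\sum_j\re\frac{1+\bar a_jz}{1-\bar a_jz},\qquad\gamma=\frac{zF'}{F}.
\]
Then $\beta>0$, $\gamma\in H^\infty$, and $zf'=f(\beta+\gamma)$. We take the Lyapunov operator
\[
W=N-T(\beta).
\]
Since $[N,L]=-T(zf')$ and $LT(\beta)=T(f\beta)$,
\[
[W,L]=-T(\gamma f)-T(\beta)L=-T(\beta+\gamma)L .
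\]
On $\T$ we have $2\re(\bar\mu(\beta+\gamma))=\re q$. So \eqref{eq:gen} yields the exact identity
\begin{equation}
\cL(W)=-L^\dagger\,T(\re q)\,L\leq0. \label{eq:W}
\end{equation}
By Lemma \ref{lem:dynkin}, for finite $\rho$ and all $t\geq0$,
\[
\tr(N\rho_t)\leq c_\rho:=\tr(N\rho)+\max\beta .
\]
If $K_n$ is the projection onto $\{N<n\}$, it follows that
\begin{equation}
\tr(K_n\rho_t)\geq1-c_\rho/n. \label{eq:tight}
\end{equation}

For general $f$, replace $h(z)$ by $h(rz)$ in \eqref{eq:rep}, where $r<1$. The resulting $f_r$ has the same zeros, hence the same $\beta$. By \eqref{eq:qh} it is covered by the case just treated. As $r\uparrow1$, $f_r\to f$ boundedly a.e.\ on $\T$. Therefore $T(f_r)$ and its adjoint converge strongly to $L$ and $L^\dagger$. The Schr\"odinger generators are uniformly bounded and converge strongly on the trace class, and so do their exponentials. Thus \eqref{eq:tight} holds for $f$.

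Now \eqref{eq:avg} gives $\tr(\Pi\rho)\geq1-c_\rho/n$ for every $n$. Finite states are dense, so $\Pi=1$.

\emph{1) $\Rightarrow$ 2).} By Proposition \ref{prp:flux} and \eqref{eq:C}, $f'\in L^2(\D)$. Fix $\zeta\in\D$ and $\varepsilon>0$, and set
\begin{gather*}
\psi(z)=\re\frac{1+\bar\zeta z}{1-\bar\zeta z},\qquad X=T\Big(\frac{\psi}{|f|^2+\varepsilon}\Big)\geq0,\\
v=\frac{\psi\bar f}{|f|^2+\varepsilon},\qquad\ell_\varepsilon=\log(|f|^2+\varepsilon).
\end{gather*}
Then $XL^\dagger=T(v)$ and $\|LXL^\dagger\|\leq\max\psi$. Both $v$ and $\ell_\varepsilon$ satisfy the hypotheses of Lemma \ref{lem:trace}, and
\[
f'\,\bar\partial v=\psi\,\frac{\varepsilon|f'|^2}{(|f|^2+\varepsilon)^2}+\bar\partial\psi\,\partial\ell_\varepsilon .
\]
Apply the equality in that lemma to $u=\sum_{n\geq1}\bar\zeta^nz^n$ and $\ell_\varepsilon$. Since $u'=\partial\psi$, complex conjugation gives
\[
\frac1\pi\int_\D\bar\partial\psi\,\partial\ell_\varepsilon\,d^2z=\sum_{n\geq1}n\hat\ell_\varepsilon(n)\zeta^n .
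\]
Let $\Lambda_\varepsilon$ be the measure on $\D$ with density $\pi^{-1}\varepsilon|f'|^2(|f|^2+\varepsilon)^{-2}$. By \eqref{eq:comm} and Lemma \ref{lem:trace}, $\cL_*(X)$ is trace class, and
\begin{equation}
\tr\cL_*(X)=\int\psi\,d\Lambda_\varepsilon+2\re\Big(\bar\mu\sum_{n\geq1}n\hat\ell_\varepsilon(n)\zeta^n\Big). \label{eq:test}
\end{equation}

First take $\zeta=0$. Then $\psi=1$, and \eqref{eq:flux} gives $\Lambda_\varepsilon(\D)\leq d$. On the other hand, consider a small disc around a zero of $f$ of order $k$. For some $\eta>0$, $f$ takes every value $|w|<\eta$ exactly $k$ times in this disc. So the $\Lambda_\varepsilon$-mass of the disc is at least
\[
\frac k\pi\int_{|w|<\eta}\frac{\varepsilon\,d^2w}{(|w|^2+\varepsilon)^2}=\frac{k\eta^2}{\eta^2+\varepsilon}\longrightarrow k
\]
as $\varepsilon\to0$. The orders sum to $d$, so no mass remains elsewhere. Hence $\Lambda_\varepsilon\to\sum_j\delta_{a_j}$ weakly on $\overline\D$.

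Now let $\zeta$ be arbitrary. Since $\ell_\varepsilon\to\log|F|^2$ in $L^1(\T)$ and $F$ is outer, the series in \eqref{eq:test} tends to $\zeta F'(\zeta)/F(\zeta)$. Thus \eqref{eq:test} tends to $\re q(\zeta)$, which is nonnegative by Proposition \ref{prp:flux}. As $q(0)=d>0$, the minimum principle gives 2).

Finally, let $d=1$. If $a_1=0$, then \eqref{eq:rep} reads $f=h$. For an automorphism $\phi$ of $\D$, the unitary $x\mapsto\sqrt{\phi'}\,x\circ\phi$ of $H^2$ shows that $f(E)$ and $(f\circ\phi)(E)$ are unitarily equivalent. Choosing $\phi(0)=a_1$ completes the proof.
\end{proof}

\begin{remark}
For $\omega=0$, the functions \eqref{eq:rep} are the bounded weakly starlike $d$-valent functions of Hummel \cite{Hu}. No rate uniform in $\rho$ can be added to Theorem \ref{thm:main}: the operator $\cT_t(P)$ is compact, so $\inf_\rho\tr(P\rho_t)=0$ for every $t$.
\end{remark}

The geometric obstruction does not depend on the oscillator structure.

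\begin{theorem}\label{thm:spec}
Let $L$ be any bounded operator for which $\sD$ is asymptotically stable.
\begin{enumerate}
\item If $C$ is trace class, the principal function satisfies $g(e^{-\mu t}w)\geq g(w)$ for each $t\geq0$ and a.e.\ $w$.
\item If $C\geq0$ and $\dim\ker L<\infty$, the spectrum of $L$ is spirallike.
\end{enumerate}
Conversely, the closure of every bounded spirallike domain is the spectrum of some $L$ with $C\geq0$, $\dim\ker L=1$ and $\sD$ asymptotically stable.
\end{theorem}
\begin{proof}
For 1), let $G$ be a polynomial in $L,L^\dagger$ with symbol $p$. Put $X=GG^\dagger$ and $\varphi=|p|^2$. By \eqref{eq:comm} and (P1), $\cL_*(X)$ is trace class, and its trace is $\frac1\pi\int g\,\mathcal A\varphi\,d^2w$, where
\[
\mathcal A\varphi=\varphi+\mu w\,\partial\varphi+\bar\mu\bar w\,\bar\partial\varphi .
\]
Proposition \ref{prp:flux} gives $\int g\,\mathcal A\varphi\,d^2w\geq0$. This extends to every smooth $\varphi\geq0$: approximate $\sqrt{\varphi+\varepsilon}$ by polynomials in the $C^1$ norm on a disc containing the support of $g$, and let $\varepsilon\to0$. The functions $\varphi_t(w)=e^t\varphi(e^{\mu t}w)$ satisfy $\frac{d}{dt}\varphi_t=\mathcal A\varphi_t$. Therefore
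\[
\int g\varphi_t\,d^2w=\int g(e^{-\mu t}w)\varphi(w)\,d^2w
\]
is non-decreasing in $t$, which proves 1).

For 2), $C$ is trace class by Proposition \ref{prp:flux}. Write $L=L_0\oplus L_1$, where $L_0$ is normal and $L_1$ has no normal summand. The projection $R_0$ onto the closed range of $L_0$ commutes with $L$ and satisfies $R_0\leq Q$. Hence $R_0=\cT_t(R_0)\leq\cT_t(Q)\downarrow0$, and so $L_0=0$. By (P3), the spectrum of $L$ is the union of $\{0\}$ and the support of $g\geq0$. By 1), this set is spirallike.

For the converse, a spirallike domain is simply connected, since the flow shrinks any loop into a disc around $0$. Let $h$ be its Riemann map with $h(0)=0$, and apply Theorem \ref{thm:main} to $L=h(E)$.
\end{proof}

We next allow other lowering operators and an internal degree of freedom. A \emph{saturated annihilation operator} is given by $A|0\rangle=0$ and $A|n\rangle=b_n|n-1\rangle$, where $0<b_1\leq b_2\leq\cdots$ and $b_n\to R<\infty$. An example is $b_n=\min(\sqrt n,R)$. For an $M\times M$ matrix polynomial $f(z)=\sum f_kz^k$, let $f(A)=\sum A^k\otimes f_k$.

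\begin{theorem}\label{thm:det}
Let $L=f(A)$ and $\Delta=\det f$. On the circle $|z|=R$, define
\[
\nu(z)=2\re\big(\bar\mu\,\overline{\Delta(z)}\,z\Delta'(z)\big).
\]
\begin{enumerate}
\item If $\nu<0$ somewhere, then $\sD$ is not asymptotically stable.
\item If $\nu>0$ everywhere, then $\sD$ is asymptotically stable, provided that:
\begin{itemize}
\item[(a)] for each $|z|=R$, only scalars commute with both $f(z)$ and $f(z)^\dagger$;
\item[(b)] no nonzero number is an eigenvalue of $f(z)$ for all $z\in\mathbb C$.
\end{itemize}
\end{enumerate}
For $M=1$ and $\nu>0$, conditions (a) and (b) are automatic.
\end{theorem}
\begin{proof}
By rescaling, assume $R=1$. The operator $[A,A^\dagger]$ is positive with trace $1$, and $A-E$ is compact. By (P2), the principal function of $A$ is the indicator of $\D$.

For 1), let $p$ be a scalar polynomial in $z$. Put $G=(p\adj f)(A)$ and $X=GG^\dagger$. The entries of $XL^\dagger$ are polynomials in $A,A^\dagger$, with matrix symbol $\Phi=|p|^2\bar\Delta\adj f$. Since $\Phi$ commutes with $f$, the operator $[L,XL^\dagger]$ is trace class. Its trace is $\sum_{i,j}\tr[L_{ij},(XL^\dagger)_{ji}]$. By (P1), the identity $\tr(f'\adj f)=\Delta'$, and Green's formula, this equals
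\[
\frac1\pi\int_\D\tr(f'\,\bar\partial\Phi)\,d^2z=\frac1{2\pi}\int_\T|p|^2\,\bar\Delta\,z\Delta'\,|dz| .
\]
Thus \eqref{eq:comm} gives $\tr\cL_*(X)=\frac1{2\pi}\int_\T|p|^2\nu\,|dz|$. If $\nu(z_0)<0$, this is negative for $p=(1+\bar z_0z)^n$ and large $n$. Proposition \ref{prp:flux} then excludes stability.

For 2), we first check that $L^\dagger$ has no nonzero eigenvalue. Suppose $L^\dagger x=\bar\lambda x$ with $\lambda\neq0$. Multiplying by an adjugate gives $p(A)^\dagger x=0$, where $p=\det(f-\lambda)$. This polynomial is nonzero by (b). Since $A^\dagger$ has no eigenvalues, $x=0$.

Next we correct $N$ by solving a Poisson equation, as in the mean drift method for Markov chains \cite{Ne}. For $z\in\T$, let $\cL^z$ be the generator \eqref{eq:gen} on $\mathbb C^M$ with the invertible coupling $f(z)$. Put
\[
D(z)=\bar\mu f(z)^\dagger zf'(z)+\mu\big(zf'(z)\big)^\dagger f(z).
\]
By Lemma \ref{lem:inv} and (a), every Hermitian solution of $\cL^z_*(\sigma)=0$ is a multiple of $\sigma_z=(f(z)^\dagger f(z))^{-1}$. So $\cL^z$, acting on Hermitian matrices, has every matrix orthogonal to $\sigma_z$ in its range. Moreover,
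\[
\tr(\sigma_zD(z))=2\re\big(\bar\mu z\tr(f^{-1}f')\big)=\nu/|\Delta|^2>0 .
\]
Hence there is a Hermitian $Y$ for which $\cL^z(Y)-D(z)$ is a negative multiple of the identity. Negative definiteness of this matrix is an open condition in $z$ and a convex condition in $Y$. A partition of unity therefore gives a continuous Hermitian $Y(z)$ and an $\varepsilon>0$ with
\[
\cL^z(Y(z))-D(z)\leq-\varepsilon1,\qquad z\in\T .
\]

Let $W=N+T(Y)$, where $T$ is applied entrywise. We have $[N,L]=-(zf')(A)$. By \eqref{eq:hankel}, $\cL(W)$ differs by a compact operator from the Toeplitz operator with symbol $\cL^z(Y(z))-D(z)$. So $\cL(W)\leq-\varepsilon1+K$ for some compact $K\geq0$. Since $W$ is bounded below, Lemma \ref{lem:dynkin} gives
\[
\liminf_{t\to\infty}\frac1t\int_0^t\tr(K\rho_s)\,ds\geq\varepsilon
\]
for finite $\rho$. By \eqref{eq:avg}, $\|K\|\,\Pi\geq\varepsilon1$, and Lemma \ref{lem:abs} completes the proof.
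\end{proof}

\subsection{Examples}
\begin{example}
Let $L=A^k-\alpha^k$ with $|\alpha|<R$. For $k=1,2$, these are saturated versions of the two examples of \cite{EPW}. The minimum of $\nu$ is $kR^k(R^k-2|\mu||\alpha|^k)$. By Theorem \ref{thm:det}, $\sD$ is asymptotically stable if
\[
|\alpha|^k\sqrt{1+4\omega^2}<R^k,
\]
and it is not if the inequality is strictly reversed. For $\alpha\neq0$, a large enough Hamiltonian $\omega V$ thus destroys stability, although it changes neither $\sD$ nor $\cL(V)$.

The threshold for $k=2$ also applies to the linear coupling of an oscillator and a qubit given by
\[
L=\begin{pmatrix}A&\alpha_1\\ \alpha_2&A\end{pmatrix},\qquad|\alpha_1|\neq|\alpha_2|,\quad\alpha_1\alpha_2=\alpha^2 .
\]
Indeed, $\Delta=z^2-\alpha^2$, the matrix $f(z)$ is never normal, and its eigenvalues are $z\pm\alpha$.
\end{example}

\begin{example}
Let $\omega=0$ and $L=Ee^{cE}$ with $c\neq0$. The only dark state is the vacuum, and $q(z)=1+cz$. By Theorem \ref{thm:main}, the vacuum is asymptotically stable if and only if $|c|\leq1$.

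Nevertheless, $V$ is a gapped, strict Lyapunov operator for every $c\neq0$. Since $LL^\dagger=T(|f|^2)\geq e^{-2|c|}1$, we have $V\geq e^{-2|c|}Q$. For strictness, suppose $Cx=0$ and that $x_m$ is the first nonzero coordinate of $x$. By \eqref{eq:C}, $\sum_{j\geq0}\hat f(m+k+j)x_{m+j}=0$ for all $k\geq1$. But $|\hat f(m+k+j)/\hat f(m+k)|\leq(|c|/k)^j$, so dividing and letting $k\to\infty$ gives $x_m=0$. Hence $C$ is injective, and \eqref{eq:LV} gives $\tr(\cL(V)\rho)<0$ for all $\rho\notin\sD$. Here the spectrum of $V$ contains an interval, so $V$ lies outside the discrete spectral hypothesis of \cite{EWP}.
\end{example}

\begin{example}
Let $\omega=0$ and $L=E+cE^2$. For $|c|\leq1$, we have $d=1$ and $q=(1+2cz)/(1+cz)$. For $|c|>1$, we have $d=2$ and $\nu>0$. So $\sD$ is asymptotically stable exactly when
\[
|c|\leq\tfrac12\quad\text{or}\quad|c|>1 .
\]
Every truncation to the levels $0,\dots,n$ makes $L$ nilpotent. By \eqref{eq:avg} with $K=1$, the truncated system is asymptotically stable for every $c$. Its steady states therefore give no sign of the unstable range.
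\end{example}

\section{Conclusion}
For one bounded coupling $L$ and a Hamiltonian proportional to $L^\dagger L$, we have related the stability of dark states to the shape of $L$ in the complex plane. For bounded analytic functions of the phase operator with a finite dimensional dark space, the stabilizing couplings are exactly those in \eqref{eq:rep}. For general $L$ with $[L,L^\dagger]\geq0$ and a finite dimensional dark space, a spirallike spectrum is necessary, but we have not obtained a sufficient condition in that generality. We have also left open the case of infinite dimensional dark spaces in Theorem \ref{thm:main}, and the borderline case $\min\nu=0$ in Theorem \ref{thm:det}.

\end{document}
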